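# Ultrametric matrices of higher rank and the reality of their spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We determine the irreducible blocks of ultrametric matrices acting on order parameters with $k$ replica indices, for every $k$, every finite number $R$ of symmetry-breaking steps, and all complex values of the branching numbers. Each block carries an invariant form, which we diagonalize explicitly. This gives the exact range of validity of block diagonalization and the signature of every block. In Parisi's domain $0\le n<p_1<\dots<p_R<1$, all real symmetric ultrametric matrices on $k$-replica overlaps have real spectrum if and only if $k\le2$, or $R=0$, or $R=1$ and $n=0$.*

## 1 Introduction

In the replica theory of disordered systems [1], the stability of a saddle point is decided by the Hessian of the free energy. For fully connected spin glasses the variables are the overlaps $q_{\alpha\beta}$ of $n$ replicas. Diluted systems also require the higher overlaps $q_{\alpha_1\dots\alpha_k}$, which are symmetric in $k$ distinct indices.

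Parisi's scheme arranges the replicas in nested boxes of sizes $p_0=n,p_1,\dots,p_R,p_{R+1}=1$. In terms of the branching numbers $t_r=p_r/p_{r+1}$, the permutations respecting the boxes form the group
$$H=S_{t_R}\wr\dots\wr S_{t_0}.$$
A matrix commuting with $H$ is called ultrametric. For $k=2$, Temesvári, De Dominicis and Kondor [2] reduced such matrices to blocks of sizes $R+1$ and $1$; see also [3]. Bántay and Zala [4] explained this by decomposing the space of overlaps into irreps of $H$. Both [2] and [4] assume that the $t_r$ are integers, at least $4$. The applications, however, take place in the domain
$$0\le n<p_1<\dots<p_R<1. \tag{1}$$
There the scalar product is indefinite. Neither complete reducibility nor the reality of the eigenvalues follows from the theory of finite groups.

Several extensions are known. Janzen and Engel [5] block-diagonalized the Hessian for all $k$ at $R=0$. For integer $t_r$, Scarabotti [6] decomposed large classes of permutation representations of wreath products, including representations on subtrees of a rooted tree.

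For unrestricted tensors, the continuation in the $t_r$ leads to the ramified partition algebras of Martin and Elgamal [7]. At $R=0$ these are the partition algebras, whose exceptional parameters and simple modules are known [8]. At $R=1$, standard modules and generic semisimplicity were obtained in [7]. Semisimplicity for integers $t_0,t_1\ge2k$ appears in [9]. The interpolation categories of [10] deal with semisimplicity away from the non-negative integers.

Our aim is to remove both restrictions from the decomposition of [4] and to determine its metric structure. The main point is that the invariant form of every block is diagonal in a basis independent of the $t_r$, with entries that are explicit products of linear factors. From this we obtain:

- the sizes of the irreducible blocks at all complex $t_r$, and the fact that block diagonalization holds exactly when no $t_r$ lies in $\{0,1,\dots,2k-2\}$;
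- the decomposition into irreps of $H$ for all positive integers $t_r$;
- a necessary and sufficient condition for all real symmetric ultrametric matrices to have real spectrum, for real box sizes with $p_1,\dots,p_R\neq0$ and $p_r\ne p_{r+1}$.

The labelling of blocks by trees follows the pattern of [6, 7], and Appendix A uses the cell-module argument of Graham and Lehrer [11]. To our knowledge, the diagonalization of the forms for general $k$ and $R$ is new, as are the resulting criteria.

## 2 Ultrametric matrices

All trees are rooted and have height at most $R+1$. Subtrees contain the root, and embeddings preserve the root and the parent relation. A *tip* is a non-root vertex without children. We write $|T|$ for the number of vertices of $T$, and $d_T(v)$ for the number of children of $v$ in $T$, taken to be zero if $v\notin T$. We put $t_v=t_r$ when $v$ has depth $r$.

For positive integers $t_r$ the boxes form a tree with automorphism group $H$. Let $\mathrm{Emb}(T)$ be the set of embeddings of $T$ into this tree, and $F_T$ the space of functions on it. The group $H$ is transitive on $\mathrm{Emb}(T)$. An embedding of $T$ extends to a larger tree $U$ in
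$$\prod_{v\in U}\big(t_v-d_T(v)\big)_{d_U(v)-d_T(v)} \tag{2}$$
ways, where $(x)_j=x(x-1)\cdots(x-j+1)$.

A set of $k$ replicas spans a tree with $k$ tips, all of depth $R+1$. We call its isomorphism class a *shape*. The space of $k$-replica overlaps is
$$\mathcal Q=\bigoplus_\tau F_\tau^{\Gamma_\tau},\qquad \Gamma_\tau=\mathrm{Aut}\,\tau, \tag{3}$$
where $\tau$ runs over the shapes and the superscript denotes invariants.

The space of unrestricted $k$-index tensors also has the form (3). In that case the labels $1,\dots,k$ are distributed over the tips of $\tau$, at least one to each, and $\Gamma_\tau$ is trivial. Theorems 1 and 2 hold for both spaces. Everything else refers to overlaps.

For large $t_r$ the orbits of $H$ on $\mathrm{Emb}(U)\times\mathrm{Emb}(T)$ are indexed independently of $t=(t_0,\dots,t_R)$. By (2), their indicator matrices multiply with structure constants polynomial in $t$. Hence $\mathrm{End}_H(\mathcal Q)$ continues to a finite-dimensional algebra $\mathcal A_k(t)$ for every $t\in\mathbb C^{R+1}$, with a transposition $M\mapsto M^\top$. This is the continuation used in the replica method, with $p_r=t_r\cdots t_R$.

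The elements of $\mathcal A_k(t)$ are the *ultrametric matrices of rank $k$*. An *eigenvalue* of $M$ is a number $z$ such that $M-z$ has no inverse in $\mathcal A_k(t)$.

Polynomial identities need only be proved for large integers $t_r$. For small positive integers, (2) is still a correct count, so $\mathcal A_k(t)$ maps onto $\mathrm{End}_H(\mathcal Q)$. This map may have a kernel, since some orbits become empty.

## 3 The decomposition and its weights

We write $[\lambda]$ for the irrep of a symmetric group belonging to the partition $\lambda$. A box $b$ in row $i$ and column $j$ has content $c(b)=j-i$. A skew diagram is a *horizontal strip* if it has at most one box in each column.

### 3.1 The $R=0$ case

Here all trees are stars, and their embeddings are injections $\{1,\dots,\ell\}\to\{1,\dots,d\}$. By Pieri's rule [12], the span of these injections decomposes under $S_d\times S_\ell$ as
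$$\bigoplus_{\substack{\mu\vdash d,\ \lambda\vdash\ell\\ \mu/\lambda\ \text{a horizontal strip}}}[\mu]\otimes[\lambda]. \tag{4}$$
The invariant form turns out to have the eigenvalue $\prod_{b\in\mu/\lambda}(n-\ell-c(b))$ on each summand.

For example, suppose $\sum_\alpha f_\alpha=0$. The tensors $f_\alpha+f_\beta$ and $f_\alpha-f_\beta$, with $\alpha\ne\beta$, have squared lengths $2(n-2)\sum f_\alpha^2$ and $2n\sum f_\alpha^2$. The coefficients have opposite signs for $0<n<2$. The second tensor is not an overlap, being antisymmetric. But once replica symmetry is broken and $k\ge3$, two boxes can be distinguished by the number of indices they contain, and such modes do occur.

### 3.2 Generalization to $R>0$

Let $T$ be a tree with at most $k$ tips, and let $T^\circ$ be $T$ with its tips removed. For $v\in T^\circ$, let $\ell_v$ be the number of its children that are tips and $m_v$ the number of its other children. Put $d_v=\ell_v+m_v$.

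The group $\mathrm{Aut}\,T$ is built from symmetric groups by direct and wreath products, so its irreps $\rho$ are realizable over $\mathbb R$ [12]. Define
$$E_T=\bigoplus_\tau\mathbb C[\mathrm{Emb}(T,\tau)]^{\Gamma_\tau},\qquad E_{T,\rho}=\mathrm{Hom}_{\mathrm{Aut}\,T}(\rho,E_T),$$
where $\mathrm{Emb}(T,\tau)$ is the set of embeddings of $T$ into $\tau$, taken as an orthonormal basis. These spaces do not depend on $t$.

Fix an embedding of $T^\circ$ into $\tau$, and put $\ell_v=m_v=d_v=0$ at the remaining vertices of $\tau$. An extension to $T$ consists of one injection for each $v$, from $\ell_v$ tips into $d_\tau(v)-m_v$ children. By (4), $\mathbb C[\mathrm{Emb}(T,\tau)]$ is an orthogonal sum of subspaces
$$U_\xi=\bigotimes_{v\in\tau}[\mu_v]\otimes[\lambda_v].$$
The *decoration* $\xi$ consists of $\tau$, the embedding of $T^\circ$, and partitions $\lambda_v\vdash\ell_v$ and $\mu_v\vdash d_\tau(v)-m_v$ such that each $\mu_v/\lambda_v$ is a horizontal strip. Its *weight* is
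$$\boxed{\,w(\xi)=\prod_{v\in\tau}\ \prod_{b\in\mu_v/\lambda_v}\big(t_v-d_v-c(b)\big).\,} \tag{5}$$

The group $\Gamma_\tau\times\mathrm{Aut}\,T$ permutes the decorations and preserves their weights. By Frobenius reciprocity, the orbit of $\xi$ contributes to $E_{T,\rho}$ a subspace of dimension $\dim\mathrm{Hom}_{\mathrm{Stab}\,\xi}(\rho,U_\xi)$. Choose a real orthonormal basis in each such subspace, and give its vectors the weight $w(\xi)$. Let $W_{T,\rho}$ be the diagonal matrix of these weights.

**Theorem 1.** *Let $k\ge1$, $R\ge0$ and $t\in\mathbb C^{R+1}$. The algebra $\mathcal A_k(t)$ acts on each $E_{T,\rho}$ by matrices $M_{T,\rho}$, polynomial in $t$, that satisfy*
$$W_{T,\rho}\,(M^\top)_{T,\rho}=(M_{T,\rho})^\top\,W_{T,\rho}. \tag{6}$$
*Let the reduced block $\overline M_{T,\rho}$ be obtained by deleting the rows and columns of weight zero.*

1. *The map $M\mapsto(\overline M_{T,\rho})_{T,\rho}$ is a homomorphism onto the direct sum of the corresponding full matrix algebras, and its kernel is nilpotent. In particular, the eigenvalues of $M$ are exactly those of its reduced blocks.*
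2. *The kernel is zero, equivalently $\mathcal A_k(t)$ is semisimple, if and only if no $t_r$ belongs to $\{0,1,\dots,2k-2\}$.*

To describe the irreps of $H$, restrict $\rho$ to the normal subgroup $\prod_vS_{\ell_v}$ of $\mathrm{Aut}\,T$ and choose a constituent $\bigotimes_v[\lambda_v]$. All choices are conjugate. Write $\lambda_{v,i}$ for the parts of $\lambda_v$, padded with zeros.

**Theorem 2.** *Let the $t_r$ be arbitrary positive integers. The pairs $(T,\rho)$ with $t_v\ge d_v+\lambda_{v,1}$ for all $v\in T^\circ$ label inequivalent irreps $C^{T,\rho}$ of $H$, with*
$$\dim C^{T,\rho}=\frac{\dim\rho}{|\mathrm{Aut}\,T|}\prod_{v\in T^\circ}\Big[(t_v)_{m_v}\prod_{i=1}^{\ell_v}(t_v-d_v-\lambda_{v,i}+i)\Big]. \tag{7}$$
*The multiplicity of $C^{T,\rho}$ in $\mathcal Q$ is the number of non-zero weights in $E_{T,\rho}$. No other irreps occur.*

For $k=2$ we recover the families of [4]. The root alone gives $L$, and the paths give $A$. The trees with two tips give $R_1$, $R_2$ or $R_3$, according as two, one or none of the tips are children of the fork.

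Table 1 lists the blocks for $k=3$. A shape is then specified by two fork depths $0\le r_1\le r_2\le R$, and the sizes follow by counting the orbits of $\mathrm{Aut}\,\tau$ on $\mathrm{Emb}(T,\tau)$.

| Tree $T$ | $\rho$ | $\dim E_{T,\rho}$ |
|---|---|---|
| root alone | trivial | $\binom{R+2}2$ |
| path of length $i$ | trivial | $\binom{R+2}2+\frac i2(2R+1-i)$ |
| fork at depth $r$, two tips of different depths | trivial | $2R+1-r$ |
| fork at depth $r$, two tips of equal depth | trivial | $R+1$ |
| fork at depth $r$, two tips of equal depth | sign | $R-r$ |
| three tips | trivial | $1$ |

*Table 1: The blocks of rank three.*

### 3.3 Real box sizes

Let $t$ be real, and let $M=M^\top$ have real entries. By (6), its reduced blocks are self-adjoint for forms whose signs are given by (5). If $k=1$ or $R=0$, all blocks have size at most one, so the spectrum is real. The following theorem treats the other cases.

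**Theorem 3.** *Let $k\ge2$ and $R\ge1$. Let $p_0,\dots,p_R$ be real, with $p_1,\dots,p_R\ne0$ and $p_r\ne p_{r+1}$ for $0\le r\le R$. Every real symmetric ultrametric matrix on $k$-replica overlaps has real spectrum if and only if one of the following holds:*

*(a) $p_r\ge(2k-2)p_{r+1}$ for $0\le r\le R$;*

*(b) $p_0<p_1<\dots<p_R<1$ and $p_r\le(2k-2)p_{r+1}$ for $0\le r\le R$, and in addition $p_{R-1}\le0$ if $k\ge3$.*

In the domain (1), condition (a) fails and the first two requirements of (b) hold automatically. The last one, $p_{R-1}\le0$, means $R=1$ and $n=0$. This gives the criterion stated in the abstract.

We can also locate the non-real eigenvalues. Let $\nu(\xi)$ be the number of $v\in T^\circ$ such that $m_v=0$ and $\mu_v$ has $\ell_v+1$ rows. Let $N_i$ be the number of isomorphism classes of shapes with a marked vertex of depth $i$.

**Theorem 4.** *Consider $k$-replica overlaps in the domain (1).*

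1. *If $T$ has $j$ tips, a non-zero weight $w(\xi)$ has the sign $(-1)^{k-j-\nu(\xi)}$.*
2. *For the path of length $i$, where $1\le i\le R+1$, the block has size $N_i$. Exactly $N_{i-1}$ of its weights have the sign $(-1)^{k-1}$. The others have the opposite sign, except that they vanish when $n=0$ and $i=1$.*
3. *For $k=3$, the largest possible number of distinct conjugate pairs of non-real eigenvalues of a real symmetric ultrametric matrix is $R(R-1)/2$ if $n=0$, and $R(R+1)/2$ if $n>0$.*

Theorem 1 is proved in Appendices A–C, Theorem 2 in Appendix D, and Theorems 3 and 4 in Appendix E.

## 4 Discussion

Theorem 4 gives a meaning to a coincidence in the table of [4]. At rank two the longitudinal block and all anomalous blocks have the same size, $N_i=R+1$. The difference $N_i-N_{i-1}$ counts modes of the opposite sign, so this coincidence is what keeps the spectrum real in Parisi's domain. The rank-two weights agree, up to normalization, with those of [2].

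The failure at rank three can be checked by hand. Consider the triples with two replicas in an innermost box $a$ and the third in a sibling box $b$. There are $\kappa=p_R^2(p_R-1)/2$ of them for each $(a,b)$. Let $M$ have the entry $\delta_{aa'}-\delta_{bb'}$ between two such triples, and zero elsewhere.

Put $s=t_{R-1}$, and let $f$ sum to zero over each family of sibling boxes. On the functions $f(a)$ and $f(b)$, the matrix $M$ acts as
$$\kappa\begin{pmatrix}s-1&-1\\1&1-s\end{pmatrix},$$
with eigenvalues $\pm\kappa\sqrt{s(s-2)}$. For $R=2$, $n=0$, $p_1=1/4$ and $p_2=1/2$, this real symmetric matrix has the eigenvalues $\pm\mathrm i\sqrt3/32$.

Thus at $n=0$, symmetry guarantees a real spectrum at each fixed rank for replica-symmetric and one-step saddle points. From two steps on it does so only for $k\le2$. Whether the Hessian of a particular model has non-real eigenvalues depends on its entries, and we do not decide that question here.

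## Appendix A. Construction of the blocks

We begin with large integers $t_r$. An embedding $\varphi:S\to U$ defines a map $u_\varphi:F_S\to F_U$ by $(u_\varphi z)(\varepsilon)=z(\varepsilon\varphi)$. These maps satisfy $u_\varphi u_\chi=u_{\varphi\chi}$.

An orbit of $H$ on $\mathrm{Emb}(U)\times\mathrm{Emb}(T)$ is specified by the intersection $S$ of the two images, together with its embeddings $\varphi:S\to U$ and $\psi:S\to T$, modulo $\mathrm{Aut}\,S$. The matrix $u_\varphi u_\psi^\top$ has entry $1$ at $(\varepsilon,\varepsilon')$ if $\varepsilon\varphi=\varepsilon'\psi$, and $0$ otherwise. It is therefore the indicator of this orbit plus indicators of orbits with larger intersection.

Consequently these matrices form a basis of $\mathrm{Hom}_H(F_T,F_U)$, and the change of basis is independent of $t$. We call $S$ the *core* of $u_\varphi u_\psi^\top$.

If a basis element with core $S$ is composed with an $H$-map $X$, only cores that embed in $S$ can appear. For composition on the left, expand $Xu_\varphi$ in the basis and use $u_\chi^\top u_\psi^\top=u_{\psi\chi}^\top$. For composition on the right, transpose.

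Write $\equiv$ for equality modulo basis elements whose cores have fewer vertices than $T$. Extend $\varphi\mapsto u_\varphi$ linearly. Every $H$-map $F_T\to\mathcal Q$ is congruent to $u_f$ for a unique $f\in E_T$. The rule
$$Mu_f\equiv u_{M_Tf} \tag{8}$$
thus defines a representation on $E_T$. It commutes with the right action of $\mathrm{Aut}\,T$, and so induces the blocks $M_{T,\rho}$.

Let $\langle h,f\rangle$ be the coefficient of the identity in $u_h^\top u_f$. This form is symmetric and invariant under $\mathrm{Aut}\,T$, and
$$u_h^\top u_f\equiv\sum_{g\in\mathrm{Aut}\,T}\langle hg,f\rangle u_g,\qquad \langle h,M_Tf\rangle=\langle(M^\top)_Th,f\rangle. \tag{9}$$
The first identity follows from $u_{hg}^\top=u_{g^{-1}}u_h^\top$, and the second from $u_h^\top Mu_f=(M^\top u_h)^\top u_f$. All these relations are polynomial in $t$ with real coefficients. From now on $t$ is arbitrary.

Sorting the basis by cores gives $\mathcal A_k(t)=\bigoplus_T\mathcal D_T$, where $\mathcal D_T$ is spanned by the $u_fu_h^\top$ with $f,h\in E_T$. The space $\mathcal D_T$ is isomorphic to the coinvariants of $\mathrm{Aut}\,T$ in $E_T\otimes E_T$. Hence
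$$\dim\mathcal A_k(t)=\sum_{T,\rho}(\dim E_{T,\rho})^2. \tag{10}$$
The space $\mathcal D_T$ annihilates $E_S$ unless $S$ embeds in $T$. By (9), its action on $E_T$ is
$$(u_fu_h^\top)_T\,z=\sum_g\langle hg,z\rangle\,fg. \tag{11}$$

The null space $J_T$ of the form is a submodule, by (9). Put $L_T=E_T/J_T$. The operators $z\mapsto\langle h,z\rangle f$ span $\mathrm{End}(L_T)$. By (11), therefore, $\mathcal D_T$ maps onto $\mathrm{End}_{\mathrm{Aut}\,T}(L_T)$. Induction on $|T|$ now shows that
$$\mathcal A_k(t)\longrightarrow\bigoplus_T\mathrm{End}_{\mathrm{Aut}\,T}(L_T) \tag{12}$$
is surjective. For real $t$ the same holds over $\mathbb R$.

Let $L$ be any simple module, and choose $T$ with the fewest vertices such that $\mathcal D_TL\ne0$. For suitable $h\in E_T$ and $y\in L$, the map $f\mapsto u_fu_h^\top y$ from $E_T$ to $L$ is non-zero. By (8) and the minimality of $T$ it is a module homomorphism, so it is onto.

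By (11), $\mathcal D_T$ annihilates $J_T$. The image of $J_T$ is thus a proper submodule of $L$, hence zero. So $L$ is a quotient of $L_T$. The kernel of (12) therefore annihilates every simple module, and is nilpotent.

It remains to show that the form has the matrix $W_{T,\rho}$, and to find the zeros of the weights.

## Appendix B. The weights in the $R=0$ case

Define a matrix $G^{d,\ell}(x)$ on injections $\varphi,\psi:\{1,\dots,\ell\}\to\{1,\dots,d\}$ as follows. Suppose they differ at exactly $s$ arguments. If the values of $\varphi$ at these arguments all lie outside the image of $\psi$, the entry is
$$(-1)^s(x-s)_{d-\ell-s}. \tag{13}$$
Otherwise the entry is zero.

**Lemma.** *On the summand $[\mu]\otimes[\lambda]$ of (4), $G^{d,\ell}(x)$ is the scalar $\prod_{b\in\mu/\lambda}(x-c(b))$.*

*Proof.* We use the Jucys–Murphy elements $X_i=\sum_{j<i}(j\,i)$. In Young's basis of an irrep of $S_d$, indexed by standard tableaux, $X_i$ acts by the content of the box containing $i$ [13]. Hence
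$$Y=\prod_{i=\ell+1}^d(x-X_i)$$
acts by the stated scalar on the $[\lambda]$-isotypic part of $[\mu]$.

Expand this product one factor at a time. The term $x$ starts a new cycle with $i$, while a transposition inserts $i$ into an existing cycle. Thus
$$Y=\sum_\sigma\mathrm{sgn}(\sigma)\,x^{\mathrm{cyc}(\sigma)-\ell}, \tag{14}$$
where $\sigma$ runs over the permutations having $1,\dots,\ell$ in distinct cycles, and $\mathrm{cyc}$ counts cycles.

In particular $Y$ commutes with $S_\ell\times S_{d-\ell}$. It therefore acts by right multiplication on the span of the cosets $\sigma S_{d-\ell}$, which are the injections. We claim that this action is $G^{d,\ell}(x)$. Both commute with $S_d$, so it suffices to compare the images of the standard inclusion.

For $Y$, the coefficient of $\varphi$ in this image is the part of (14) in which $\sigma$ extends $\varphi$. It vanishes unless each $a\le\ell$ has $\varphi(a)=a$ or $\varphi(a)>\ell$. Suppose this holds, with the second alternative occurring $s$ times.

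Delete $1,\dots,\ell$ from the cycles of $\sigma$. This is a bijection onto the permutations of the other $d-\ell$ points in which the $s$ points $\varphi(a)>\ell$ lie in distinct cycles. It multiplies the sign by $(-1)^s$ and preserves the number of cycles without a distinguished point. Now apply (14) with $(d-\ell,s)$ in place of $(d,\ell)$, evaluated in the trivial representation. The coefficient is
$$(-1)^s\prod_{i=s+1}^{d-\ell}(x-i+1),$$
which is (13). ∎

## Appendix C. Generalization to $R>0$

Take large integers $t_r$ and fix $\iota\in\mathrm{Emb}(T)$. For each tip choose a sibling of its image outside $\iota(T)$, all these siblings being distinct. For a set $I$ of tips, let $\iota_I$ be obtained from $\iota$ by moving the tips in $I$ to the chosen siblings.

For $X\in\mathrm{End}_H(F_T)$, the coefficient of the identity is
$$\sum_I(-1)^{|I|}X(\iota_I,\iota).$$
To check this, take $X=u_\varphi u_\psi^\top$. If the core is smaller than $T$, the image of $\varphi$ misses a tip, and the terms cancel in pairs. If the core is $T$, a term is non-zero only when $I=\emptyset$ and $\varphi=\psi$.

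Embeddings into different $\tau$ are orthogonal. For $\varphi,\psi\in\mathrm{Emb}(T,\tau)$ we obtain
$$\langle\varphi,\psi\rangle=\sum_I(-1)^{|I|}\,\#\{\alpha\in\mathrm{Emb}(\tau):\alpha\varphi=\iota_I,\ \alpha\psi=\iota\}.$$
A term is non-zero only if $\varphi=\psi$ outside $I$ and $\varphi(I)\cap\psi(T)=\emptyset$. These conditions determine $I$, and they force $\varphi=\psi$ on $T^\circ$.

When they hold, $\alpha$ is prescribed on $\varphi(T)\cup\psi(T)$. Let $s_v$ be the number of children of $v$ in $I$. Then (2) gives
$$\langle\varphi,\psi\rangle=\prod_{v\in\tau}(-1)^{s_v}(t_v-d_v-s_v)_{d_\tau(v)-d_v-s_v}.$$
The Gram matrix is therefore the direct sum, over $\tau$ and the embeddings of $T^\circ$, of
$$\bigotimes_{v\in\tau}G^{\,d_\tau(v)-m_v,\ \ell_v}(t_v-d_v).$$
By the Lemma it acts on $U_\xi$ as $w(\xi)$. Hence (9) gives (6), and $J_T$ is the part of $E_T$ of weight zero. Together with Appendix A, this proves part 1 of Theorem 1.

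By (10), the kernel of (12) vanishes exactly when all weights occurring in the blocks are non-zero. Consider a box $b\in\mu_v/\lambda_v$. It lies in one of the first $\ell_v+1$ rows, so $c(b)\ge-\ell_v$. Also $c(b)\le k-1$ and $d_v<d_\tau(v)\le k$. Thus
$$0\le d_v+c(b)\le2k-2. \tag{15}$$
So no weight vanishes if the $t_r$ avoid $\{0,\dots,2k-2\}$.

For the converse, take an embedding of $T^\circ$ into $\tau$ that extends to $T$, and sum all its extensions. This vector belongs to the decoration in which every partition has at most one row. Its average over $\Gamma_\tau\times\mathrm{Aut}\,T$ is non-zero, since its coefficients are non-negative. The block with trivial $\rho$ therefore contains the weight
$$\prod_{v\in\tau}(t_v-d_v-\ell_v)_{d_\tau(v)-d_v}. \tag{16}$$

Let $\tau$ fork into $k$ paths at depth $r$. If $T$ is the root alone, (16) contains the factor $(t_r)_k$. If $T$ is a path to depth $r$ followed by $\ell$ tips, with $1\le\ell\le k-1$, then (16) contains the factor $t_r-(k+\ell-1)$. Thus each value $t_r\in\{0,\dots,2k-2\}$ makes some weight vanish. This completes the proof of Theorem 1. ∎

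## Appendix D. Integer branching numbers

Let the $t_r$ be any positive integers. The maps $u_\varphi u_\psi^\top$ still span the spaces of $H$-maps, and they satisfy the relations of Appendix A. Let $Z_T\subset F_T$ be the common kernel of the $u_\psi^\top$, where $\psi$ runs over the inclusions of proper subtrees of $T$. Put
$$C^{T,\rho}=\mathrm{Hom}_{\mathrm{Aut}\,T}(\rho,Z_T).$$

Every $H$-map defined on $Z_T$ extends to $F_T$, and maps with smaller cores vanish on $Z_T$. Hence $\mathrm{End}_H(Z_T)$ is spanned by $\mathrm{Aut}\,T$, and $\mathrm{Hom}_H(Z_T,F_U)=0$ unless $T$ embeds in $U$. The non-zero $C^{T,\rho}$ are therefore irreducible and inequivalent.

The orthogonal complement of $Z_T$ is the sum of the images of the $F_S$ with $S\subsetneq T$. By induction, the $C^{T,\rho}$ include all constituents of $\mathcal Q$.

**Multiplicities.** The map $f\mapsto u_f|_{Z_T}$ takes $E_T$ onto $\mathrm{Hom}_H(Z_T,\mathcal Q)$. By positivity of the ordinary scalar product, $u_f$ vanishes on $Z_T$ exactly when $u_h^\top u_f$ does for all $h\in E_T$.

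Let $f$ be $\rho$-isotypic, with $C^{T,\rho}\neq0$. The element $\sum_g\langle hg,f\rangle u_g$ of (9) then lies in the simple summand of the group algebra belonging to $\rho$. That summand acts faithfully on $Z_T$. Thus $u_f|_{Z_T}=0$ exactly when $f\in J_T$, which gives the asserted multiplicity.

**Dimensions.** Let $Z(N,\ell)$ be the space of functions on injections $\{1,\dots,\ell\}\to\{1,\dots,N\}$ whose sum over each single argument vanishes. Then
$$Z_T=\bigoplus_{\mathrm{Emb}(T^\circ)}\ \bigotimes_{v\in T^\circ}Z(t_v-m_v,\ell_v).$$
If $N<\ell$, then $Z(N,\ell)=0$. Otherwise $Z(N,\ell)$ is the kernel of $\sum_\psi u_\psi u_\psi^\top$, where $\psi$ omits one argument. This operator is right multiplication by $\ell+\sum_{a\le\ell<a'}(a\,a')$.

Put $s=N-\ell$. Suppose the strip $\mu/\lambda$ occupies the columns $j_1<\dots<j_s$, and let $\lambda'_j$ be the column lengths of $\lambda$. The eigenvalue of the operator on $[\mu]\otimes[\lambda]$ is
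$$\ell+\sum_{b\in\mu/\lambda}c(b)-\binom s2=\Big(\ell-\sum_i\lambda'_{j_i}\Big)+\sum_i(j_i-i).$$
Both terms on the right are non-negative. They vanish together exactly when $\lambda_1\le s$ and $\mu=(s,\lambda)$. Hence
$$Z(N,\ell)=\bigoplus_{\lambda\vdash\ell,\ \lambda_1\le N-\ell}[N-\ell,\lambda]\otimes[\lambda].$$

Let $B=\prod_vS_{\ell_v}$. The quotient $(\mathrm{Aut}\,T)/B$ acts freely on $\mathrm{Emb}(T^\circ)$. By Frobenius reciprocity, $C^{T,\rho}\ne0$ exactly under the condition of Theorem 2, and then
$$\dim C^{T,\rho}=\frac{|\mathrm{Emb}(T^\circ)|\,|B|}{|\mathrm{Aut}\,T|}\,\dim\rho\,\prod_{v\in T^\circ}\frac{\dim[t_v-d_v,\lambda_v]}{\dim[\lambda_v]}.$$
For $\lambda\vdash\ell$, the hook formula gives
$$\dim[s,\lambda]=\frac{\dim[\lambda]}{\ell!}\prod_{i=1}^\ell(s-\lambda_i+i).$$
Together with (2), this yields (7). ∎

## Appendix E. The signs of the weights

Let $t$ be real. Any family of real matrices that are self-adjoint for the non-zero weights is the family of reduced blocks of a real symmetric ultrametric matrix. To see this, lift the family to a real $M$ by (12), and replace $M$ by $(M+M^\top)/2$.

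A matrix that is self-adjoint for a form of signature $(a,b)$ has at most $\min(a,b)$ eigenvalues in the upper half-plane. Indeed, the sum of the corresponding generalized eigenspaces is isotropic for the Hermitian extension of the form. The bound is attained by placing distinct positive multiples of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ on orthogonal planes of signature $(1,1)$.

Thus all real symmetric ultrametric matrices have real spectrum exactly when no block contains weights of strictly opposite signs.

**Necessity in Theorem 3.** Put
$$K=2k-2,\qquad a_r=p_r-p_{r+1}\ne0,\qquad b_r=p_r-Kp_{r+1}.$$
Let $T$ be a path to depth $r$ followed by $k-1$ tips. Form a shape by prolonging the tips to depth $R+1$ and attaching one more path at a vertex of depth $s$. By (16), the block with trivial $\rho$ contains the weights
$$p_{r+1}^{k-1}a_s\quad(s\ne r),\qquad p_{r+1}^{k-1}b_r. \tag{17}$$
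Reality therefore requires $a_sa_{s'}>0$ and $a_sb_r\ge0$ whenever $s,s'\ne r$.

For $R\ge2$ it follows at once that all $a_s$ have the same sign. This also holds for $R=1$:

- If $a_1>0$, then $b_0\ge0$, so $a_0=b_0+(K-1)p_1>0$.
- If $a_1<0$, then $b_1=p_1-K<0$, so $a_0<0$.

Each $b_r$ is consequently zero or has the common sign of the $a_s$. The positive sign gives (a). The negative sign gives the first two requirements of (b).

In the latter case, suppose that $k\ge3$ and $p_{R-1}>0$. Then $t_{R-1}$ and $t_R$ lie in $(0,1)$. Let $T$ be the path of length $R$. Let $\tau$ be a path to depth $R-1$ followed by two children, which carry $1$ and $k-1$ tips. Both embeddings of $T$ into $\tau$ are fixed by $\mathrm{Aut}\,\tau$. Their sum and difference have the weights
$$(t_{R-1}-2)\,t_R\,(t_R)_{k-1}\qquad\text{and}\qquad t_{R-1}\,t_R\,(t_R)_{k-1}.$$
These have opposite signs. Hence reality forces $p_{R-1}\le0$.

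**Sufficiency in Theorem 3.** By (15), all factors of (5) at depth $r$ are non-negative if $t_r\ge K$, and non-positive if $t_r\le0$. This settles (a).

Assume (b) with $k=2$. The root alone has the weights $p_0a_s$. A path has exactly the $R+1$ weights (17). A tree with two tips has a single weight. No block has mixed signs.

Assume (b) with $k\ge3$. Let $n_r(U)$ be the number of vertices of depth $r$ in a tree $U$. The number of factors of (5) at depth $r$ is $n_{r+1}(\tau)-n_{r+1}(T)$.

If $p_R<0$, then $t_R<0$ and all other $t_r$ are at least $K$. Every non-zero weight has the sign $(-1)^{k-n_{R+1}(T)}$, which depends only on $T$.

If $p_R>0$, then $0<t_R<1$ and $t_{R-1}\le0$, while all other $t_r$ are at least $K$. Depth $R-1$ supplies $n_R(\tau)-n_R(T)$ non-positive factors.

At a vertex $v$ of depth $R$, all permutations of the children belong to $\Gamma_\tau$ and fix $T^\circ$. So only one-row partitions $\mu_v$ contribute to $E_T$, and the factors at $v$ are $t_R-2\ell_v,\ t_R-2\ell_v-1,\dots$ These are negative, apart from one factor $t_R$ at each of the $n_R(\tau)-n_R(T^\circ)$ vertices with $\ell_v=0$.

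A non-zero weight therefore has
$$k-n_{R+1}(T)-n_R(T)+n_R(T^\circ)$$
negative factors. This number again depends only on $T$. ∎

**Proof of Theorem 4.** In the domain (1) we have $0\le t_r<1$, and only $t_0$ can vanish. A factor of (5) is negative unless $d_v+c(b)=0$, in which case it equals $t_v$. This happens, for exactly one box, if and only if $m_v=0$ and $\mu_v$ has $\ell_v+1$ rows.

The vertices meeting this condition are the $\nu(\xi)$ vertices counted in $T^\circ$, and all $|\tau|-k-|T^\circ|$ vertices of depth at most $R$ outside $T^\circ$. There are $|\tau|-|T|$ factors in all, so $k-j-\nu(\xi)$ of them are negative. This proves part 1. It also shows that a weight vanishes exactly when $n=0$ and the root is counted in $\nu(\xi)$.

An embedding of the path of length $i$ is a choice of a vertex of depth $i$, so its block has size $N_i$. Only the parent $v$ of the tip can contribute to $\nu$. We have $\nu=0$ exactly when $\mu_v$ is a single row, that is, for the vectors that depend only on $v$. The invariant vectors of this kind span a space of dimension $N_{i-1}$. This proves part 2.

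Finally let $k=3$. For the root alone, $\nu=1$ always. For any other $T$, a vertex $v$ counted in $\nu$ has $\ell_v\ge1$. By Young's rule [12], an irrep with $\ell_v+1$ rows has invariants under a Young subgroup only if that subgroup has at least $\ell_v+1$ factors. Invariance under $\mathrm{Aut}\,\tau$ thus requires at least $\ell_v+1$ non-isomorphic branches of $\tau$ at $v$.

With only three tips available, this forces $\ell_v=1$, with two branches carrying one and two tips. Then $\tau$ has no fork between the root and $v$, so $T$ is a path. Hence only the blocks of part 2 can have mixed signs.

For these blocks, Table 1 gives $N_i-N_{i-1}=R+1-i\le N_{i-1}$. Summing $R+1-i$ over $1\le i\le R+1$, and omitting $i=1$ when $n=0$, gives part 3. ∎
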